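# How many projections of a convex design allow curve estimation at the classical rate?

Claude

*Autonomous unpublished manuscript*

> Let a design have a density bounded away from zero and infinity on a convex body in $\mathbb R^p$. A curve with two bounded derivatives is to be estimated from a one-dimensional projection of the design, with Gaussian errors and with squared error integrated over the whole projected support. We show that the directions in which the classical rate $n^{-4/5}$ is attainable form a set of Hausdorff dimension at most $7/3$, whatever the body and whatever $p$. For each $p\ge4$, some body attains $7/3$. This is one case of a bound covering every degree of smoothness and projections into any number $q$ of dimensions. The bound is sharp for $q=1$ whenever it does not exceed $p-1$, and for $q\ge2$ when $p$ is large enough. We also show that, for most $q$-dimensional projections, the worst pointwise risk is at least of the order associated with regression in $(p+q)/2$ dimensions. Ellipsoids attain that order.

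*AMS subject classifications.* Primary 62G08; secondary 62C20, 52A20, 28A78.

*Key words and phrases.* Convex body, design density, exponential tilting, Hausdorff dimension, minimax rate, single index model.

## 1. Introduction

Index models replace a $p$-variate regressor $Z$ by a projection $\theta\cdot Z$, in the hope of estimating at a univariate rate. Hall, Marron, Neumann and Titterington (1997) noticed that $p$ can re-enter through the ends of the projected design. Suppose its density vanishes there like $x^\alpha$. Their rate for the integrated squared error of local linear smoothing is $n^{-4/5}$ if $\alpha<5/4$, but $n^{-5/(5+\alpha)}$ if $\alpha>5/4$. They worked out two examples. For an ellipsoid, $\alpha=(p-1)/2$ in every direction, so the classical rate is lost once $p\ge4$. For a prism, $\alpha=p-1$ in most directions, but $\alpha=0$ along the edges.

The prism thus has a few good directions in every dimension, while the ellipsoid eventually has none. This suggests two questions. How large can the set of good directions be made by choosing the design region well? And can any region improve on the ellipsoid in a typical direction?

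We answer both questions for convex regions. The product of a three-dimensional ball and a cube has a two-dimensional set of good directions, but this is not the maximum. For every $p\ge4$ the largest possible Hausdorff dimension is $7/3$. For curves of smoothness $s\ge1$ it is $2+1/(2s-1)$. We also obtain the corresponding dimension for slower rates, and a bound for projections into $q$ dimensions that is sharp when $p$ is large enough. The answer to the second question, in terms of rates, is no.

Earlier statistical work takes the low design density as given and derives the rate. Gaïffas (2005) treats pointwise risk, and Antoniadis, Pensky and Sapatinas (2014) treat integrated risk. The design-dependent bandwidth of our Section 6 is, apart from a logarithm, that of Gaïffas (2009) and Schmidt-Hieber and Zamolodtchikov (2024). Zamolodtchikov (2026) expresses rates under covariate shift through negative moments of the design density, for $s\le1$ and under a condition that excludes polynomial zeros. Our exponent $\alpha(F)$ is the reciprocal of his integrability index for a uniform target. Our passage from densities to risks follows these ideas. The new part concerns which exponents can coexist among the projections of a single design.

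Several results in convex geometry are related. Anderson and Klee (1952) bound the dimensions of the singular sets of a convex body. Ewald, Larman and Rogers (1970) show that, for almost every projection, the fibres over the boundary of the shadow are single points. For $q=1$, the inequality $\alpha\ge(p-1)/2$ in almost every direction follows from the theorem of Alexandrov (1939). Quantitative relatives of that fact are the cap counts of Bárány and Larman (1988) and Arya, Arya, da Fonseca and Mount (2019), and the Fourier estimate of Brandolini, Hofmann and Iosevich (2003). The case $q=1$ of our measure bound (5.1) is close to these. Buczolich and Seuret (2017) study the Hölder spectrum of convex functions, which reflects only the roughest direction at each point. The sharp bound here depends on all the widths of a fibre at once, and we have not found it in earlier work, even for $q=1$.

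Section 2 states the results on projected densities, and Section 3 gives their consequences for estimation. Section 4 constructs the extremal design. Sections 5 and 6 contain the remaining proofs.

## 2. Exponents of projected designs

Fix integers $1\le q<p$. We impose two conditions on the design.

**(2.1)** The set $K\subseteq\mathbb R^p$ is compact and convex with nonempty interior. The origin and units are chosen so that $B(0,\kappa)\subseteq K\subseteq B(0,1)$ for some $\kappa>0$.

**(2.2)** The density of $Z$ vanishes outside $K$ and lies between two positive constants on $K$.

Let $G(p,q)$ be the set of $q$-dimensional subspaces $F$ of $\mathbb R^p$, and let $\pi_F$ denote orthogonal projection onto $F$. With the operator-norm metric $\|\pi_F-\pi_{F'}\|$, the space $G(p,q)$ has dimension $q(p-q)$. Write $\gamma$ for its invariant probability measure, regarded as an outer measure. When $q=1$ we call $F$ a direction. We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and recall that $\dim_H\le\dim_P$ [see Mattila (1995)].

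The projected design $\pi_FZ$ has support $K_F=\pi_FK$. By (2.2), its density $\psi_F$ lies between constant multiples of the fibre volume

$$A_F(x)=\operatorname{vol}_{p-q}\{K\cap(x+F^\perp)\},\qquad x\in K_F .$$

For $a>0$ put

$$\mathcal G_a=\Big\{F:\int_{K_F}\psi_F(x)^{-1/a}\,dx<\infty\Big\},\qquad \alpha(F)=\inf\{a>0:F\in\mathcal G_a\}.$$

The sets $\mathcal G_a$ increase with $a$. If $q=1$ and $\psi_F$ vanishes like $x^{\alpha_1}$ and $x^{\alpha_2}$ at the two ends of its support, then $\alpha(F)=\max(\alpha_1,\alpha_2)$. The definition does not require such regular behavior.

Write $a=\frac12k+\xi$, where $k\ge0$ is an integer and $0\le\xi<\frac12$, and define

$$D(a)=k+\frac{\xi}{1-\xi}.\tag{2.3}$$

The function $D$ is continuous and strictly increasing. It satisfies $D(a)\le2a$, with equality exactly when $2a$ is an integer.

**Theorem 2.1.** *Assume (2.1) and (2.2). For every $a>0$,*

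$$\dim_P\mathcal G_a\le qD(a),$$

*and the $qD(a)$-dimensional Hausdorff measure of $\mathcal G_a$ is zero. Consequently $\dim_P\{F:\alpha(F)\le a\}\le qD(a)$.*

**Theorem 2.2.** *Let $d=\lfloor p/q\rfloor-1$, and suppose $d\ge1$. There is a centrally symmetric body $K$ satisfying (2.1) such that, under (2.2) and simultaneously for all $0<a\le d/2$,*

$$\dim_H\mathcal G_a=\dim_H\{F:\alpha(F)=a\}=qD(a).$$

**Remark 2.1** (The form of $D$). In the construction of Section 4, letting one coordinate of the direction range over a set of dimension $\delta\in[0,1]$ costs $\delta/(1+\delta)$ in the exponent. This cost is concave, so it is best to acquire whole dimensions first. An exponent of $\frac54=\frac12+\frac12+\frac14$ then yields dimension $1+1+\frac13$. Theorem 2.1 shows that no other geometry does better.

**Remark 2.2** (Range of sharpness). For an ellipsoid, $\mathcal G_a=G(p,q)$ when $a>(p-q)/2$. Hence for $q=1$ the problem is completely solved:

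$$\max_K\ \dim_H\mathcal G_a=\min\{D(a),\,p-1\}\qquad\text{for all }a>0.$$

For $q\ge2$, Theorem 2.2 does not cover the range $d/2<a\le(p-q)/2$. If $2a$ is an integer in that range, the product of a $(q+2a)$-dimensional ball and a cube has $\alpha(F)=a$ on a set of dimension $qD(a)$. For other $a$ in that range we do not know whether the bound is attained.

## 3. Rates of convergence

Fix $s,L,\sigma>0$, and let $\ell=\lceil s\rceil-1$. Let $\mathcal M$ be the class of functions on $F$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose $\ell$th derivative is Hölder continuous with exponent $s-\ell$ and constant $L$. We observe independent pairs $(Y_i,Z_i)$, $1\le i\le n$, where $Z_i$ is distributed as $Z$ and

$$Y_i=m(\pi_FZ_i)+\varepsilon_i,\qquad m\in\mathcal M.\tag{3.1}$$

The errors are $N(0,\sigma^2)$ and independent of the design. The integrated and worst pointwise minimax risks are

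$$R_n(F)=\inf_{\hat m}\sup_{m\in\mathcal M}\int_{K_F}E\{\hat m(x)-m(x)\}^2dx,$$

$$S_n(F)=\inf_{\hat m}\sup_{m\in\mathcal M}\sup_{x\in K_F}E\{\hat m(x)-m(x)\}^2 .$$

Estimators may depend on $F$, on the design law and on the unprojected $Z_i$. The classical rate is $n^{-2s/(2s+q)}$ [Stone (1982)]. We write it as $n^{-1/a_*}$, where

$$a_*=1+q/(2s).$$

Our first result in this section links the risk to the exponent.

**Theorem 3.1.** *Assume (2.1), (2.2) and (3.1).*

(a) *If $F\in\mathcal G_{a_*}$, then $R_n(F)\asymp n^{-1/a_*}$. Otherwise $n^{1/a_*}R_n(F)\to\infty$.*

(b) *Let $a\ge a_*$. If $F\in\mathcal G_a$, then $R_n(F)=O(n^{-(2s+q)/(2s+q+qa)})$. If $R_n(F)=O(n^{-(2s+1)/(2s+q+a)})$, then $\alpha(F)\le a$.*

The two rates in (b) coincide when $q=1$. Combining Theorem 3.1 with Section 2 answers the first question of the Introduction.

**Corollary 3.1.** *Assume (2.1), (2.2) and (3.1), and call $F$ good if $R_n(F)=O(n^{-2s/(2s+q)})$.*

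(a) *The good projections form a set of packing dimension at most $qD(a_*)$. If $p\ge q(\lceil2a_*\rceil+1)$, then for some $K$ their Hausdorff dimension equals $qD(a_*)$. For $q=1$ and $s=2$ the bound is $7/3$, and it is attained for every $p\ge4$.*

(b) *If $p<q+2+q/s$, every projection of an ellipsoid is good. If $p\ge q+2+q/s$, the good projections have $\gamma$-measure zero for every $K$.*

(c) *Let $q=1$ and $a_*\le a\le(p-1)/2$. The directions with $R_n(F)=O(n^{-(2s+1)/(2s+1+a)})$ form a set of packing dimension at most $D(a)$. For the body of Theorem 2.2, its Hausdorff dimension is $D(a)$.*

For (b), note that $p\ge q+2+q/s$ means $a_*\le(p-q)/2$, so that $qD(a_*)\le q(p-q)$. The statement about Hausdorff measure in Theorem 2.1 covers the case of equality.

The next result answers the second question, at each sample size. Put

$$t_n=n^{-1/\{2s+(p+q)/2\}} .$$

**Theorem 3.2.** *Assume (2.1), (2.2) and (3.1). There is a constant $C$ such that, for all $n\ge1$ and $t>0$,*

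$$\gamma\{F:\ R_n(F)\le t^{2s+1}\ \text{ or }\ S_n(F)\le t^{2s}\}\le C\,(t/t_n)^{q(4s+p+q)}.\tag{3.2}$$

*If $K$ is an ellipsoid, then $S_n(F)=O(t_n^{2s})$ uniformly in $F$. If in addition $p>q+2+q/s$, then $R_n(F)=O(t_n^{2s+1})$ uniformly in $F$.*

**Remark 3.1** (Effective dimension). The quantity $t_n^{2s}$ is the classical rate in dimension $(p+q)/2$. So, when accuracy is required throughout the design region, a typical projection reduces the effective dimension at most halfway from $p$ to $q$. The choice of loss matters here. If squared error is weighted by $\psi_F$, then Lemma 6.1 and (6.4) give the classical rate for every $F$.

**Remark 3.2** (Nonconvex regions). Suppose only that $Z$ has a bounded density and bounded support, and let $K$ be the convex hull of the support. Then $\psi_F\le CA_F$, and the proof of the lower bounds in Lemma 6.1 applies with the bandwidth computed from the uniform law on $K$. Our upper bounds on dimension and on $\gamma$-measure therefore remain valid. If $q=1$ and the support is connected, $K_F$ is still the support of the projected design.

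## 4. An extremal design

We prove Theorem 2.2, using Theorem 2.1, whose proof is independent of this section. Exponents are unchanged by dilation, so we ignore the normalization in (2.1).

*Step* (i). *A measure with every local dimension.* For $0\le\delta\le1$, let $J_\delta$ be the set of integers $j\ge1$ for which the fractional part of $j\sqrt2$ is less than $\delta$. These sets increase with $\delta$, and $J_\delta$ has density $\delta$ by equidistribution. Let $\lambda_\delta$ be the law of $\sum_{j\in J_\delta}b_j2^{-j}$, where the $b_j$ are independent fair binary digits, and let $C_\delta$ be its support.

Each possible string of $l$ initial digits has probability $2^{-l\{\delta+o(1)\}}$. Hence, uniformly in $y\in C_\delta$,

$$\lambda_\delta[y-w,y+w]=w^{\delta+o(1)}\qquad\text{as }w\downarrow0.\tag{4.1}$$

Let $\lambda$ be a mixture, with positive weights, of the $\lambda_\delta$ for rational $\delta\in(0,1]$. The sets $C_\delta$ are nested, so for every $\delta\in[0,1]$ and $y\in C_\delta$,

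$$\lambda[y-w,y+w]\ge w^{\delta+o(1)}.\tag{4.2}$$

The measure $\lambda$ has no atoms and dominates a multiple of Lebesgue measure on $[0,1]$. Its distribution function $\Phi$ is therefore a homeomorphism of $[0,1]$.

*Step* (ii). *The body.* The function $f(x)=\int_0^{|x|}\Phi^{-1}$ is even and convex on $[-1,1]$, with $0\le f\le1$. Define the centrally symmetric convex body

$$K_0=\Big\{(x,z)\in[-1,1]^d\times\mathbb R:\ |z|\le d+1-\sum_{i=1}^df(x_i)\Big\}.$$

Let $y\in C_{\delta_1}\times\dots\times C_{\delta_d}$, and put $a=\sum_i\delta_i/(1+\delta_i)$. We claim that the direction spanned by $(y,1)$ has exponent at most $a$.

Since $f'\{\Phi(y_i)\}=y_i$, the functions

$$g_i(v)=f(v)-f\{\Phi(y_i)\}-y_i\{v-\Phi(y_i)\}$$

are nonnegative. At $(x,z)\in K_0$, the functional $y\cdot x+z$ falls short of its maximum by

$$\sum_ig_i(x_i)+\Big\{d+1-\sum_if(x_i)-z\Big\}.$$

For small $t>0$ put $w_i=t^{1/(1+\delta_i)}$. On the interval $\Phi([y_i-w_i,y_i+w_i]\cap[0,1])$ we have $|g_i'|\le w_i$. Hence $g_i\le t$ on the part of that interval within distance $w_i^{\delta_i}$ of $\Phi(y_i)$. By (4.2), this part has length at least $t^{\delta_i/(1+\delta_i)+o(1)}$.

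Let $z$ range within $t$ of its upper limit. We find that the cap of $K_0$ of depth $(d+1)t$ in the direction $(y,1)$ has volume at least $t^{1+a+o(1)}$. By symmetry and Brunn's concavity theorem, the volumes of parallel sections are nondecreasing from either end to the center. So the section at depth $\tau$ from either end has volume at least $\tau^{a+o(1)}$, which proves the claim.

*Step* (iii). *Dimension.* Let $K=K_0^q\times[-1,1]^{p-q(d+1)}$. Given $0<a=\frac12k+\xi\le\frac12d$, take $k$ of the $\delta_i$ equal to 1. If $k<d$, take one more equal to $\xi/(1-\xi)$ and the rest equal to 0. Then

$$\sum_i\frac{\delta_i}{1+\delta_i}=a,\qquad\sum_i\delta_i=D(a).$$

Draw $y^{(1)},\dots,y^{(q)}$ independently from $\lambda_{\delta_1}\otimes\dots\otimes\lambda_{\delta_d}$. Let $F$ be spanned by the vectors $(y^{(j)},1)$, the $j$th being placed in the $j$th factor. Then $A_F$ is proportional to a product of $q$ section functions of $K_0$, and Step (ii) gives $\alpha(F)\le a$.

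The map $(y^{(1)},\dots,y^{(q)})\mapsto F$ is bi-Lipschitz. By (4.1), the law of $F$ gives mass at most $w^{qD(a)-o(1)}$ to every ball of radius $w$. It therefore vanishes on sets of Hausdorff dimension less than $qD(a)$. By Theorem 2.1 it vanishes on each $\mathcal G_{a'}$ with $a'<a$, and hence on $\{\alpha<a\}$, which is a countable union of such sets. So it is carried by $\{\alpha=a\}$, and $\dim_H\{\alpha=a\}\ge qD(a)$.

Finally, $\mathcal G_a$ contains $\{\alpha=a'\}$ for every $a'<a$, so $\dim_H\mathcal G_a\ge qD(a)$ by continuity of $D$. Theorem 2.1 supplies both reverse inequalities. $\square$

## 5. Proof of Theorem 2.1

In this section $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $p$ and $\kappa$. Volume in the appropriate dimension is written $|\cdot|$. For $x\in K_F$ let $\operatorname{dep}(x)$ be the distance from $x$ to $F\setminus K_F$. This function is concave on $K_F$, and $\operatorname{dep}(0)\ge\kappa$. Define

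$$\mathcal T(t,u)=\big\{F:\ |\{x\in K_F:A_F(x)<u\}|\le t\big\}.$$

Both Theorem 2.1 and Theorem 3.2 follow from a count of these subspaces.

**Proposition 5.1.** *Assume (2.1). There is $t_0>0$, depending only on $p$ and $\kappa$, with the following property. Let $0<t\le t_0$, $u>0$ and $t\le\rho\le t^{1/2}$, and let $k\ge0$ be an integer. Then every $\rho$-separated subset of $\mathcal T(t,u)$ has at most $CW^{-q}$ elements, where*

$$W=\min\{(\rho/t^{1/2})^ku,\ (\rho/t)^{k+1}u^2\}.$$

*Moreover,*

$$\gamma\{\mathcal T(t,u)\}\le C\,(t^{p-q}/u^2)^q.\tag{5.1}$$

We shall construct one measure of bounded total mass that places mass of order at least $W$ near each $F\in\mathcal T(t,u)$, in each of $q$ independent directions. Three known devices are used. Klartag (2006) treats the covariance of an exponentially tilted convex body as a Jacobian. Its stability under changes of tilt is the self-concordance property of Bubeck and Eldan (2019). Adding a multiple of the identity to a monotone map goes back to Minty (1962).

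We also use three standard facts.

- A log-concave density on $\mathbb R^j$ with covariance $\Sigma$ takes, at its mean, a value between two positive multiples of $(\det\Sigma)^{-1/2}$. The multiples depend only on $j$.
- Marginals of log-concave laws are log-concave, and a centered log-concave real variable $X$ satisfies $E|X|^3\le C_0(EX^2)^{3/2}$ for an absolute constant $C_0$. For these first two facts see Lovász and Vempala (2007), Section 5.
- For the exponential family generated by a density whose support is a convex body, the mean map is a diffeomorphism from the whole space onto the interior of that body [Barndorff-Nielsen (1978), Chapter 9].

*Step* (i). *Tilted laws.* For $\eta\in\mathbb R^p$, let $E_\eta$ denote expectation when $Z$ has density $\exp\{\eta\cdot z-\Lambda(\eta)\}$ on $K$, where $\Lambda(\eta)$ is the normalizing constant. The mean is $\mu(\eta)=\nabla\Lambda(\eta)\in K$. The covariance is $\Sigma(\eta)=\nabla^2\Lambda(\eta)$, and $0<\Sigma(\eta)\le I$. Put $\|v\|_\eta^2=v^T\Sigma(\eta)v$.

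The derivative of $\|w\|^2_{\eta+\tau v}$ with respect to $\tau$ is a mixed third central moment. By Hölder's inequality its absolute value is at most $C_0\|w\|_{\eta+\tau v}^2\|v\|_{\eta+\tau v}$. Taking $w=v\neq0$ shows that $\|v\|_{\eta+\tau v}^{-1}$ is Lipschitz in $\tau$ with constant $C_0/2$. Hence, if $\|v\|_\eta\le1/C_0$, then $\|v\|_{\eta+\tau v}\le2\|v\|_\eta$ for $0\le\tau\le1$. Integrating the derivative of $\log\|w\|^2_{\eta+\tau v}$ now gives a constant $c_0>0$ such that

$$\tfrac12\Sigma(\eta)\le\Sigma(\zeta)\le2\Sigma(\eta)\qquad\text{whenever }\|\zeta-\eta\|_\eta\le c_0.\tag{5.2}$$

Let $H(\eta)=\max_{z\in K}\eta\cdot z$ and $\Delta(z)=H(\eta)-\eta\cdot z\ge0$. The homothety of ratio $\frac12$ about a maximizer maps $K$ into itself and halves $\Delta$. Thus $\int_Ke^{-\Delta}\ge2^{-p}\int_Ke^{-\Delta/2}$, which says that $E_\eta e^{\Delta/2}\le2^p$. The first two moments of $\Delta$ are therefore bounded, and

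$$H(\eta)-\eta\cdot\mu(\eta)\le C,\qquad\|\eta\|_\eta\le C.\tag{5.3}$$

Next let $\delta=1/(2p+|\eta|)$ and $b\in K$. The map $z\mapsto(1-\delta)z+\delta b$ sends $K$ into itself, has Jacobian at least $\frac12$, and changes $\eta\cdot z$ by at most 2. So for every nonnegative $g$,

$$E_\eta g(Z)\ge\tfrac12e^{-2}E_\eta\, g\{(1-\delta)Z+\delta b\}.$$

We apply this twice. First take $g(z)=[\theta\cdot\{z-\mu(\eta)\}]^2$, with $\theta$ a unit vector, and average over $b=\pm\kappa\theta$. Then take $g(z)=\operatorname{dep}(\pi_Fz)$ and $b=0$, and use Jensen's inequality. The results are

$$\Sigma(\eta)\ge c(1+|\eta|)^{-2}I,\qquad\operatorname{dep}\{\pi_F\mu(\eta)\}\ge c(1+|\eta|)^{-1}.\tag{5.4}$$

*Step* (ii). *Fibre volumes.* Fix $F$ and let $\eta\in F$. Under the tilted law, $\pi_FZ$ has density $\exp\{\eta\cdot x-\Lambda(\eta)\}A_F(x)$. Denote its mean by $x(\eta)=\pi_F\mu(\eta)$ and its covariance by $\Sigma_F(\eta)$. The map $\eta\mapsto x(\eta)$ is a diffeomorphism from $F$ onto the interior of $K_F$, with derivative $\Sigma_F(\eta)$.

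In the decomposition $F\oplus F^\perp$, write

$$\Sigma=\begin{pmatrix}\Sigma_F&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},\qquad\Sigma_\perp=\Sigma_{22}-\Sigma_{21}\Sigma_F^{-1}\Sigma_{12}.$$

Let $r_1^2,\dots,r_{p-q}^2$ be the eigenvalues of $\Sigma_\perp(\eta)$, so that $0<r_i\le1$. Evaluate the densities of $Z$ and of $\pi_FZ$ at their respective means, and divide. Since $\eta\cdot\mu(\eta)=\eta\cdot x(\eta)$, this gives

$$\prod_ir_i=(\det\Sigma/\det\Sigma_F)^{1/2}\asymp A_F\{x(\eta)\}.\tag{5.5}$$

Also $(tI+\Sigma_F)^{-1}\le\Sigma_F^{-1}$, so the Schur complement of $tI+\Sigma_F$ in $tI+\Sigma$ is at least $tI+\Sigma_\perp$. Therefore

$$\det(tI+\Sigma)\ge\det(tI+\Sigma_F)\prod_i(t+r_i^2).\tag{5.6}$$

*Step* (iii). *Tilts with large fibres.* Let $F\in\mathcal T(t,u)$, and let $\theta\in F$ be a unit vector. We construct a set $U\subseteq F$ such that, for constants $0<c_1\le C_1$,

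$$\eta\cdot\theta\ge c_1/t,\qquad|\eta|\le C_1/t,\qquad A_F\{x(\eta)\}\ge u\qquad(\eta\in U),\tag{5.7}$$

and

$$\int_U\det\{tI+\Sigma_F(\eta)\}\,d\eta\ge c.\tag{5.8}$$

For $y\in F\cap\theta^\perp$ with $|y|\le\kappa/2$, let $b(y)$ be the point at which the ray from $y$ in direction $\theta$ leaves $K_F$. Let $\mathcal S$ consist of the points $b(y)-\tau\theta$ with $Mt\le\tau\le2Mt$, where the constant $M$ is chosen so that $|\mathcal S|=2t$. When $q=1$ we have $y=0$ and $M=2$.

If $t_0$ is small, each $x\in\mathcal S$ lies between $y$ and $b(y)$. Since $\operatorname{dep}(y)\ge\kappa/2$ and $|b(y)-y|\le1$, concavity gives

$$\kappa Mt/2\le\operatorname{dep}(x)\le2Mt .$$

Write $x=x(\eta)$ with $\eta\in F$. By (5.3), $|\eta|\operatorname{dep}(x)\le H(\eta)-\eta\cdot x\le C$. By (5.4), $1+|\eta|\ge c/t$. So $|\eta|\asymp1/t$ for small $t_0$. Moreover,

$$\eta\cdot y+\tfrac12\kappa|\eta|\le H(\eta)\le\eta\cdot x+C .$$

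The vector $x-y$ is $\theta$ multiplied by a number in $[0,1]$. Hence $\eta\cdot\theta\ge c_1/t$, after decreasing $t_0$ if necessary.

Let $U$ be the set of $\eta\in F$ with $x(\eta)\in\mathcal S$ and $A_F\{x(\eta)\}\ge u$. Then (5.7) holds. Since $F\in\mathcal T(t,u)$, the image of $U$ has volume at least $t$, so $\int_U\det\Sigma_F\ge t$. On $U$, the least eigenvalue of $\Sigma_F$ is at most $\|\eta\|_\eta^2/|\eta|^2\le Ct^2$. Thus $\det(tI+\Sigma_F)\ge ct^{-1}\det\Sigma_F$, and (5.8) follows.

*Step* (iv). *Mass near a subspace.* On the ball $\mathcal B=B(0,2C_1/t)$ in $\mathbb R^p$, define

$$\nu(d\zeta)=\det\{tI+\Sigma(\zeta)\}\,d\zeta .$$

This measure does not depend on $F$. Its density is the Jacobian of $\zeta\mapsto t\zeta+\mu(\zeta)$. That map is the gradient of a strictly convex function, hence injective, and it sends $\mathcal B$ into $B(0,2C_1+1)$. Therefore

$$\nu(\mathcal B)\le C.\tag{5.9}$$

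For $F$ and $\theta$ as in Step (iii), put

$$\mathcal N(F,\theta)=\{\zeta\in\mathcal B:\ \zeta\cdot\theta\ge c_1/(2t),\ \operatorname{dist}(\zeta,F)\le\rho/t\}.$$

We claim that

$$\nu\{\mathcal N(F,\theta)\}\ge cW.\tag{5.10}$$

For $\eta\in U$ let

$$\mathcal E(\eta)=\{\zeta:\ \|\zeta-\eta\|_\eta\le c_2,\ \operatorname{dist}(\zeta,F)\le\rho/t\}.$$

By (5.4) and (5.7), we can choose $c_2\le c_0$ so small that $|\zeta-\eta|\le c_1/(2t)$ on this set. Then $\mathcal E(\eta)\subseteq\mathcal N(F,\theta)$.

Write $\zeta-\eta=(v,w)\in F\oplus F^\perp$, and put $v'=v+\Sigma_F^{-1}\Sigma_{12}w$. Then $\|\zeta-\eta\|_\eta^2=v'^T\Sigma_Fv'+w^T\Sigma_\perp w$ and $\operatorname{dist}(\zeta,F)=|w|$. It follows that

$$|\mathcal E(\eta)|\ge c\{\det\Sigma_F(\eta)\}^{-1/2}\prod_i\min(\rho/t,\,1/r_i).$$

Put $\phi(r)=(t+r^2)\min(\rho/t,1/r)$. By (5.2) and (5.6),

$$\{\det\Sigma_F(\eta)\}^{1/2}\,\nu\{\mathcal E(\eta)\}\ge c\det\{tI+\Sigma_F(\eta)\}\prod_i\phi(r_i).\tag{5.11}$$

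If $t/\rho\le r\le1$, then $\phi(r)\ge r\ge r^2$. If $r<t/\rho$, then $\phi(r)$ is at least as large as both $(\rho/t^{1/2})r$ and $(\rho/t)r^2$. Suppose exactly $j$ of the $r_i$ are less than $t/\rho$. By (5.5) and (5.7),

$$\prod_i\phi(r_i)\ge c\max\{(\rho/t^{1/2})^ju,\ (\rho/t)^ju^2\}\ge cW.$$

For the last inequality, recall that $\rho/t^{1/2}\le1\le\rho/t$, and use the first term if $j\le k$ and the second if $j\ge k+1$.

Integrating (5.11) over $U$ and using (5.8), we obtain

$$cW\le\int_{\mathcal N(F,\theta)}\Big[\int_U\mathbf 1\{\zeta\in\mathcal E(\eta)\}\,\{\det\Sigma_F(\eta)\}^{1/2}\,d\eta\Big]\,\nu(d\zeta).$$

Fix $\zeta$, and let $\Sigma_F(\zeta)$ denote the $F$-block of $\Sigma(\zeta)$. By (5.2), each $\eta$ contributing to the inner integral satisfies $\det\Sigma_F(\eta)\le2^q\det\Sigma_F(\zeta)$ and $\|\eta-\zeta\|_\zeta\le2c_2$. The second condition confines $\eta$ to an ellipsoid in $F$ of volume at most $C\{\det\Sigma_F(\zeta)\}^{-1/2}$. So the inner integral is at most $C$, which proves (5.10).

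*Step* (v). *Counting subspaces.* For $F\in\mathcal T(t,u)$, let $\mathcal A(F)$ be the set of $(\zeta_1,\dots,\zeta_q)\in\mathcal B^q$ such that, for every $j$,

$$\operatorname{dist}(\zeta_j,F)\le\rho/t,\qquad\operatorname{dist}\big(\pi_F\zeta_j,\ \operatorname{span}\{\pi_F\zeta_i:i<j\}\big)\ge c_1/(2t).$$

Given $\zeta_1,\dots,\zeta_{j-1}$, choose a unit vector $\theta\in F$ orthogonal to their projections. Every $\zeta_j\in\mathcal N(F,\theta)$ is then admissible. By (5.10) and Fubini's theorem, $\nu^{\otimes q}\{\mathcal A(F)\}\ge(cW)^q$.

Suppose that a $q$-tuple lies in both $\mathcal A(F)$ and $\mathcal A(F')$. The vectors $t\pi_F\zeta_j$ have length at most $2C_1$ and span a parallelepiped of volume at least $(c_1/2)^q$. So every unit vector in $F$ is a combination of them with bounded coefficients. Each of them lies within $2\rho$ of $F'$. The same holds with $F$ and $F'$ exchanged, and hence $\|\pi_F-\pi_{F'}\|\le C\rho$.

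Thus, as $F$ ranges over a $\rho$-separated set, each $q$-tuple belongs to at most $C$ of the sets $\mathcal A(F)$. By (5.9), the separated set has at most $CW^{-q}$ elements.

For (5.1), take $\rho=t$ and $k=0$. Since $A_F\le2^p$ and $|K_F|\ge2t$, the set $\mathcal T(t,u)$ is empty unless $u\le2^p$. In that case $W\ge cu^2$, so $\mathcal T(t,u)$ is covered by at most $Cu^{-2q}$ balls of radius $t$. Each has $\gamma$-measure at most $Ct^{q(p-q)}$. This proves Proposition 5.1.

*Step* (vi). *Completion of the proof of Theorem 2.1.* If $F\in\mathcal G_a$, then as $u\downarrow0$,

$$|\{x\in K_F:A_F(x)<u\}|\le u^{1/a}\int_{K_F\cap\{A_F<u\}}A_F^{-1/a}=o(u^{1/a}).$$

So for each $N\ge1$, the set $\mathcal G_a$ lies in the increasing union of the sets

$$\mathcal F_j=\bigcap_{0<t\le1/j}\mathcal T(t,Nt^a).$$

Write $a=\frac12k+\xi$ as in (2.3), and apply Proposition 5.1 with $u=Nt^a$ and $\rho=t^{1-\xi}$. The two terms defining $W$ are $N\rho^kt^\xi$ and $N^2\rho^kt^\xi$, so $W=N\rho^{D(a)}$. Hence, for all small $\rho$, the set $\mathcal F_j$ is covered by at most $CN^{-q}\rho^{-qD(a)}$ balls of radius $\rho$.

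Each $\mathcal F_j$ therefore has upper box dimension at most $qD(a)$, which gives the bound on packing dimension. Its $qD(a)$-dimensional Hausdorff measure is $O(N^{-q})$, uniformly in $j$. Hausdorff outer measure is continuous along increasing unions, so the same bound holds for $\mathcal G_a$, and we let $N\to\infty$. The last assertion of the theorem follows from continuity of $D$. $\square$

## 6. Proofs of Theorems 3.1 and 3.2

Constants $c$ and $C$ may now depend also on $s$, $L$, $\sigma$ and the bounds in (2.2), but not on $n$ or $F$. Let $\Pi$ be the law of $X_i=\pi_FZ_i$. Balls are taken in $F$.

*Step* (i). *The local bandwidth.* By Brunn's theorem, $A_F^{1/(p-q)}$ is concave on $K_F$. Let $x\in K_F$ and $0<r\le2$. The set $x+\frac r4(K_F-x)$ lies in $K_F\cap B(x,r)$, and $A_F\ge2^{q-p}A_F(x)$ on it. Hence

$$|K_F\cap B(x,r)|\ge cr^q,\qquad\Pi\{B(x,r)\}\ge cr^qA_F(x).\tag{6.1}$$

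If $r\le\operatorname{dep}(x)$, reflection through $x$ and concavity give $A_F\le2^{p-q}A_F(x)$ on $B(x,r)$. Thus

$$\Pi\{B(x,r)\}\le Cr^qA_F(x)\qquad\text{if }r\le\operatorname{dep}(x).\tag{6.2}$$

Since $\operatorname{dep}\ge\kappa\delta$ on $(1-\delta)K_F$ for $0\le\delta\le1$, we also have

$$|\{x\in K_F:\operatorname{dep}(x)<r\}|\le Cr\qquad(r>0).\tag{6.3}$$

For $x\in K_F$, let $h(x)$ be the unique solution of $nh^{2s}\,\Pi\{B(x,h)\}=1$. Then $0<h\le2$. Inclusion of balls shows that $|h(x)-h(x')|\le|x-x'|$. By (6.1),

$$h(x)^{2s+q}\le C/\{nA_F(x)\}.\tag{6.4}$$

*Step* (ii). *The risks in terms of the bandwidth.*

**Lemma 6.1.** *Uniformly in $n$ and $F$,*

$$R_n(F)\asymp\int_{K_F}h^{2s},\qquad S_n(F)\asymp\max_{K_F}h^{2s}.$$

*A local polynomial estimator of degree $\ell$ has mean squared error at most $Ch(x)^{2s}$ for all $x\in K_F$ and $m\in\mathcal M$.*

*Proof.* Fix $x$, and put $B=B(x,h(x))$ and $N=n\Pi(B)=h(x)^{-2s}$. The set $K\cap\pi_F^{-1}B$ is a convex body in $\mathbb R^p$. By John's theorem, an affine image of it lies between concentric balls of radii 1 and $p$. Equivalence of norms on polynomials, together with (2.2), therefore gives

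$$\sup_{B\cap K_F}Q^2\le C\int Q^2\,d\Pi(\cdot\mid B)$$

for all polynomials $Q$ on $F$ of degree at most $\ell$. Let $v$ be the vector formed by a basis of these polynomials that is orthonormal for $\Pi(\cdot\mid B)$. Then $|v|\le C$ on $B\cap K_F$. The matrix

$$\Gamma=N^{-1}\sum_{X_i\in B}v(X_i)v(X_i)^T$$

has mean $I$, and $E\|\Gamma-I\|^2\le C/N$.

If $\|\Gamma-I\|>\frac12$, put $\hat m(x)=0$. This event contributes at most $C/N$ to the mean squared error. Otherwise put

$$\hat m(x)=\sum_{X_i\in B}w_iY_i,\qquad w_i=N^{-1}v(x)^T\Gamma^{-1}v(X_i).$$

These weights reproduce polynomials of degree at most $\ell$, and $\sum w_i^2=N^{-1}v(x)^T\Gamma^{-1}v(x)\le C/N$. Applying $\Gamma\le\frac32I$ to the constant polynomial shows that $B$ contains at most $3N/2$ design points, so $\sum|w_i|\le C$. The conditional variance is thus at most $C/N$, and by Taylor's theorem the conditional bias is at most $Ch(x)^s$. This proves the upper bounds.

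For the lower bounds, choose a maximal family of disjoint balls $B(x_j,h_j/2)$, where $x_j\in K_F$, $h_j=h(x_j)$ and $x_1$ maximizes $h$. The family is finite because $h$ is bounded below. Each $x\in K_F$ satisfies $|x-x_j|\le\{h(x)+h_j\}/2$ for some $j$. The Lipschitz property then gives $h(x)\le3h_j$ and $|x-x_j|\le2h_j$. So $\int h^{2s}\le C\sum_jh_j^{2s+q}$.

Let $\chi$ be a smooth radial function with $0\le\chi\le1$, equal to 1 on $B(0,\frac14)$ and supported in $B(0,\frac13)$. For small $c$, all the functions

$$m_\omega(x)=c\sum_j\omega_jh_j^s\,\chi\{(x-x_j)/h_j\},\qquad\omega_j\in\{0,1\},$$

belong to $\mathcal M$. If two vectors $\omega$ differ only in coordinate $j$, the Kullback–Leibler divergence between the corresponding laws of the data is at most

$$c^2nh_j^{2s}\,\Pi\{B(x_j,h_j)\}/(2\sigma^2)=c^2/(2\sigma^2).$$

Assouad's lemma [Tsybakov (2009), Chapter 2] and (6.1) give $R_n(F)\ge c\sum_jh_j^{2s+q}$. The two-point bound for coordinate 1 gives $S_n(F)\ge ch_1^{2s}$. $\square$

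*Step* (iii). *Small risk implies large fibres.* Suppose $R_n(F)\le t^{2s+1}$ or $S_n(F)\le t^{2s}$. By Lemma 6.1 and Markov's inequality, $|\{h>C_2t\}|\le t$ for a suitable constant $C_2$. By (6.3), we then have $h(x)\le C_2t\le\operatorname{dep}(x)$ outside a set of volume at most $C_3t$. At such points, (6.2) gives $1\le Cnt^{2s+q}A_F(x)$. Therefore

$$F\in\mathcal T\big(C_3t,\ c\,n^{-1}t^{-(2s+q)}\big).\tag{6.5}$$

*Step* (iv). *Proof of Theorem 3.1.* By Lemma 6.1 and (6.4),

$$n^{1/a_*}R_n(F)\le C\int_{K_F}A_F^{-1/a_*}.$$

At an interior point $x$, (6.4) shows that $h(x)\to0$. So (6.2) gives $h(x)^{2s+q}\ge c/\{nA_F(x)\}$ for large $n$. By Fatou's lemma,

$$\liminf_{n\to\infty}n^{1/a_*}R_n(F)\ge c\int_{K_F}A_F^{-1/a_*}.$$

This proves (a).

For (b), put $b=(2s+q)/a\le2s$ and $\bar h=\max h$. If $F\in\mathcal G_a$, then (6.4) gives $\int h^b=O(n^{-1/a})$. The Lipschitz property and (6.1) give $\bar h^{\,b+q}=O(\int h^b)$. Hence

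$$\int h^{2s}\le\bar h^{\,2s-b}\int h^b=O\Big\{\Big(\int h^b\Big)^{(2s+q)/(b+q)}\Big\}=O\big(n^{-(2s+q)/(2s+q+qa)}\big).$$

Now suppose that $R_n(F)=O(n^{-(2s+1)/(2s+q+a)})$. Apply (6.5) with $t$ a large fixed multiple of $n^{-1/(2s+q+a)}$. Successive values of $t$ have bounded ratio, so $|\{x\in K_F:A_F(x)<u\}|=O(u^{1/a})$ as $u\downarrow0$. Thus $F\in\mathcal G_{a'}$ for every $a'>a$, and $\alpha(F)\le a$. $\square$

*Step* (v). *Proof of Theorem 3.2.* If $C_3t>t_0$, then (3.2) holds trivially for large $C$, since $t_n\le1$. Otherwise (6.5) and (5.1) bound its left side by

$$C\,(t^{p-q}n^2t^{4s+2q})^q=C\,(t/t_n)^{q(4s+p+q)}.$$

Let $K$ be an ellipsoid, and put $\beta=(p-q)/2$. Then $A_F\asymp\operatorname{dep}^\beta$ uniformly in $F$. For $x\in K_F$ and $r\le2$, the ball $B(x,r)$ contains the ball of radius $r/2$ about $(1-r/2)x$, a point of depth at least $\kappa r/2$. By (6.1), $\Pi\{B(x,r)\}\ge cr^{q+\beta}$. Hence $h\le Ct_n$, and $S_n(F)\le Ct_n^{2s}$.

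If $p>q+2+q/s$, then $\beta>a_*$. Divide $K_F$ into the layer $\{\operatorname{dep}<t_n\}$ and the layers $\{2^jt_n\le\operatorname{dep}<2^{j+1}t_n\}$, $j\ge0$. By (6.3) and (6.4),

$$R_n(F)\le Ct_n^{2s+1}+Cn^{-1/a_*}\sum_{j\ge0}(2^jt_n)^{1-\beta/a_*}\le Ct_n^{2s+1},$$

where we used $nt_n^\beta=t_n^{-(2s+q)}$. $\square$
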